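# A Short Proof of the Convergence Rate of the Functional Local Polynomial Hazard Estimator Under Missing-at-Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenouza, Sadok, Mechab and Benaissa stated an almost complete convergence rate for a local polynomial estimator of order $p_n=\lfloor\log n\rfloor$ of the conditional hazard function, with a functional covariate and responses missing at random. We show in a few lines that their eigenvalue assumption forces the order to be bounded, so that their theorem, as printed, is true but vacuous. We then give a short direct proof of the rate, from one identity and the scalar Bernstein inequality. It uses two conditions already used in the original proof: a Hölder bound valid for all response values, and a lower bound on the mean kernel weight. The proof covers every sequence of orders satisfying the eigenvalue assumption. Under a leverage condition it also covers all orders up to $\log n$, with an explicit design factor, provided the resulting bound tends to zero. This factor is bounded for some designs, and an example shows that it cannot be omitted in general.

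*Key words and phrases.* functional data; conditional hazard function; local polynomial estimation; missing at random; almost complete convergence; Christoffel function.

## 1. Introduction

When a covariate is a curve, nonparametric estimation is usually carried out in a semi-metric space, and rates are expressed through small-ball probabilities [8]. Let $X$ take its values in such a space $(\mathcal F,d)$, and let $Y$ be a real response with conditional distribution function $F^x$ and conditional density $f^x$. We estimate the conditional hazard

$$h^x(y)=\frac{f^x(y)}{1-F^x(y)},\qquad F^x(y)<1 .$$

The response is recorded only when an indicator $\delta$ equals one, and it is missing at random (MAR):

$$\mathbb P(\delta=1\mid X,Y)=\pi(X). \tag{1}$$

Ferraty, Rabhi and Vieu [7] treated the kernel estimator of $h^x$, and Kenouza, Mechab and Benaissa [11] the local linear estimator under (1). Kenouza, Sadok, Mechab and Benaissa [12] took the polynomial order $p_n=\lfloor\log n\rfloor$. Their main result [12, Theorem 4.3] states that, under conditions (H1)–(H7) recalled below,

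$$\big|\widehat h^x(y)-h^x(y)\big|=O\big(h_K^{\min(p_n+1,b_1)}\big)+O(h_H^{b_2})+O_{a.co.}\Big(\sqrt{\tfrac{\log n}{n h_H\varphi}}\Big). \tag{2}$$

Their argument uses six lemmas, random equivalent weights, polynomial approximation, and a decomposition into bias, noise and remainder.

This note makes three contributions.

- We prove the printed theorem by an elementary argument (Lemma 5.3). The eigenvalue condition (H7) bounds the order, so it cannot hold together with $p_n=\lfloor\log n\rfloor$. The printed theorem therefore applies to no model.
- We give a direct proof that does apply to models. Under two conditions used in the proof of [12], it yields (2) for every sequence of orders satisfying (H7). Under a leverage condition it also treats $p_n=\lfloor\log n\rfloor$, with a design factor $\sqrt{\kappa_n}$, as long as the bound tends to zero. It needs no equivalent weights, polynomial approximation or remainder term.
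- We exhibit a design with $p_n=\lfloor\log n\rfloor$ for which (2) holds, and another for which it fails. Thus (H7) has to be replaced and cannot simply be deleted.

The tools are known. Orthonormalizing the basis and bounding the leverage is the method of Cohen, Davenport and Leviatan [6], Hsu, Kakade and Zhang [9] and Belloni et al. [1] for least squares with a random design. The quantity $\kappa_n$ is the reciprocal of a Christoffel function. It appears in the bounds in probability of Jirak et al. [10] for functional local polynomials of growing degree, and in the density estimation results of Bertin and Klutchnikoff [4]. The covering argument is standard [13, Chapter 4]. For a fixed compactly supported measure, the decay of the smallest eigenvalue of the moment matrix is classical [2, 3, 14]; Lemma 5.3 is a crude version that is uniform in the measure.

What simplifies the present problem is that, in dimension at most $1+\log n$, the unit sphere has a net of polynomial size. An almost complete bound absorbs a union bound of that size. One scalar inequality then controls the design, the distribution function and the density together.

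Section 2 defines the estimator, Section 3 lists the assumptions and Section 4 states the results. Section 5 contains the proofs, which use no result of [12]. Section 6 gives the two examples and Section 7 concludes.

## 2. Model and Estimator

Let $(X_i,Y_i,\delta_i)_{1\le i\le n}$ be independent copies of $(X,Y,\delta)$, and fix $x$ and $y$. We are given a kernel $K$, a smooth distribution function $H$, bandwidths $h_K,h_H$, an order $p=p_n$, and a locating function satisfying $|\beta(z,x)|\le C_\beta\,d(z,x)$ with $C_\beta>0$. Put

$$w=\delta K\Big(\frac{d(X,x)}{h_K}\Big),\qquad u=\frac{\beta(X,x)}{h_K},\qquad b(u)=(1,u,\dots,u^{p})^\top,\qquad N=n\,\mathbb Ew .$$

A subscript $i$ denotes evaluation at the $i$-th observation. For a function $\zeta$ of $(X,Y)$, define the weighted means

$$\mathbb E_w\zeta=\frac{\mathbb E[w\zeta]}{\mathbb Ew},\qquad \widehat{\mathbb E}_w\zeta=\frac1N\sum_{i=1}^n w_i\zeta_i .$$

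The moment matrices are $S=\mathbb E_w[b(u)b(u)^\top]$ and $\widehat S=\widehat{\mathbb E}_w[b(u)b(u)^\top]$.

We treat the distribution function ($s=0$) and the density ($s=1$) together, by setting

$$Z^{(0)}=H\Big(\frac{y-Y}{h_H}\Big),\quad Z^{(1)}=\frac1{h_H}H'\Big(\frac{y-Y}{h_H}\Big),\quad \theta_0=F^x(y),\quad \theta_1=f^x(y).$$

The estimators of [12] are the intercepts of the weighted least squares fits of $Z^{(s)}$ on $b(u)$, and the resulting ratio:

$$\widehat\theta_s=b(0)^\top\widehat S^{-1}\,\widehat{\mathbb E}_w\big[b(u)Z^{(s)}\big],\qquad \widehat h^x(y)=\frac{\widehat\theta_1}{1-\widehat\theta_0}. \tag{3}$$

Where these expressions are undefined, the estimators may be given any value.

**Orthonormal form.** Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. When $S$ is invertible, let $\psi(u)=S^{-1/2}b(u)$, so that $\mathbb E_w[\psi(u)\psi(u)^\top]=I$. The design enters our bounds through

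$$\kappa_n=|\psi(0)|^2=(S^{-1})_{00},\qquad \Lambda_n=\operatorname*{ess\,sup}_{\{w>0\}}|\psi(u)|^2 .$$

As usual, $|\Delta_n|=O(a_n)+O_{a.co.}(c_n)$ means that $\sum_n\mathbb P\big(|\Delta_n|>\eta(a_n+c_n)\big)<\infty$ for some $\eta>0$.

## 3. Assumptions

Let $\varphi_x(h)=\mathbb P(d(X,x)\le h)$ and $\varphi=\varphi_x(h_K)$. Condition (1) is assumed throughout. The hypotheses of [12] are as follows.

**(H1) Small ball:** $\varphi_x(h)>0$ for $h>0$, and $\varphi_x(h)\to0$ as $h\to0$.

**(H2) Hölder continuity:** Near $(x,y)$, the maps $(z,t)\mapsto F^z(t)$ and $(z,t)\mapsto f^z(t)$ are Hölder continuous, with exponent $b_1>0$ in $z$ and $b_2>0$ in $t$.

**(H3) Kernels:** $K\ge0$ is bounded, vanishes outside $[0,1]$, and $K(1)>0$. The density $H'$ is bounded and has a finite moment of order $\lceil b_2\rceil$.

**(H4) Bandwidths:** $h_K$, $h_H$ and $\log n/(nh_H\varphi)$ tend to zero.

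**(H5) Missingness:** $\pi$ is continuous near $x$, and $\pi(x)>0$.

**(H6) Order:** $p_n=\lfloor\log n\rfloor$ and $p_n/(nh_K\varphi)\to0$.

**(H7) Eigenvalue bound:** $\lambda_{\min}(S)\ge\lambda_0$ for a constant $\lambda_0>0$ independent of $n$.

Rescaling $K$ changes neither (3) nor $S$, so we take $K\le1$. Note that $w>0$ implies $d(X,x)\le h_K$, and hence $|u|\le C_\beta$.

The direct proof uses the following variants.

**(H2′)** For $z$ near $x$ and all $t\in\mathbb R$,
$$|F^z(t)-F^x(y)|+|f^z(t)-f^x(y)|\le C\{d(z,x)^{b_1}+|t-y|^{b_2}\}.$$

**(H5′)** $\mathbb Ew\ge c\,\varphi$ for some $c>0$ and all large $n$.

**(H7′)** For large $n$, we have $p_n\le\log n$, $\mathbb Ew>0$ and $S$ is invertible. Moreover $\Lambda_n\log n/(Nh_H)\to0$.

**Remark 3.1.** Conditions (H2′) and (H5′) record what the proof in [12] uses. The proof of Lemma 5.3 there integrates the Hölder bound over all response values, and the proof of Lemma 5.4 there uses $\mathbb Ew\asymp\varphi$. Condition (H2′) follows from (H2) if the densities $f^z$ are uniformly bounded for $z$ near $x$. Condition (H5′) follows from (H3)–(H5) if $K$ is nonincreasing on $[0,1]$. Neither is needed for the printed theorem, which is case (c) of Theorem 4.3.

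## 4. Main Results

For $s\in\{0,1\}$, put

$$r_{n,s}=h_K^{b_1}+h_H^{b_2}+\sqrt{\frac{\log n}{N h_H^{s}}}.$$

**Theorem 4.1** (Conditional distribution and density). *Assume* (H2′), (H3), (H4) *and* (H7′). *There is a constant $C$ such that, for all large $n$ and with probability at least $1-35n^{-2}$, the matrix $\widehat S$ is invertible and*

$$|\widehat\theta_s-\theta_s|\le C\sqrt{\kappa_n}\;r_{n,s},\qquad s=0,1 .$$

**Theorem 4.2** (Conditional hazard). *Assume in addition that $F^x(y)<1$ and $\sqrt{\kappa_n}\,r_{n,1}\to0$. Then*

$$\big|\widehat h^x(y)-h^x(y)\big|=O_{a.co.}\big(\sqrt{\kappa_n}\;r_{n,1}\big).$$

**Theorem 4.3** (The rate of [12]). *Let $F^x(y)<1$, and assume one of the following:*

*(a)* (H1)–(H5), (H2′), (H5′), (H7′) *and $\kappa_n=O(1)$;*

*(b)* (H1)–(H5), (H2′), (H5′) *and* (H7), *for an arbitrary sequence of orders;*

*(c)* (H1)–(H7).

*Then*

$$\big|\widehat h^x(y)-h^x(y)\big|=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.co.}\Big(\sqrt{\tfrac{\log n}{nh_H\varphi}}\Big). \tag{4}$$

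*In particular* (2) *holds, and $\widehat h^x(y)\to h^x(y)$ almost completely. The bound* (4) *also holds for $|\widehat\theta_1-\theta_1|$, and it holds for $|\widehat\theta_0-\theta_0|$ with $h_H$ removed from the square root.*

**Remark 4.4** (Scope of the three cases). Case (c) is exactly the setting of Theorems 4.1–4.3 of [12], and no model satisfies it. Case (b) removes the incompatible requirement (H6). Case (a) allows $p_n=\lfloor\log n\rfloor$, and Example 6.1 satisfies it with that order.

**Remark 4.5** (Role of the order). The bias term $h_K^{b_1}$ in (4) is obtained for every admissible order, including $p=0$. Under a Hölder condition of this form, the order need not grow for that rate to be reached.

## 5. Proofs

Below, $n$ is large, so that $h_K,h_H\le1$, and $C$ is a constant independent of $n$ whose value may change. We abbreviate $\psi=\psi(u)$.

The MAR condition is used only through the identity

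$$\mathbb E_w\zeta=\mathbb E_w\big[\mathbb E(\zeta\mid X)\big]. \tag{5}$$

Indeed, by (1), both sides equal $\mathbb E[\pi(X)K(d(X,x)/h_K)\zeta]/\mathbb Ew$.

### 5.1. Conditional moments

**Lemma 5.1.** *Assume* (H2′), (H3) *and* (H4), *and let $T=Z^{(s)}-\theta_s$. Almost surely on $\{w>0\}$,*

$$|\mathbb E(T\mid X)|\le C(h_K^{b_1}+h_H^{b_2}),\qquad |T|\le Ch_H^{-s},\qquad \mathbb E(T^2\mid X)\le Ch_H^{-s}.$$

*Proof.* Put $g_0^z=F^z$ and $g_1^z=f^z$. By Fubini's theorem for $s=0$, and a change of variable for $s=1$,

$$\mathbb E(Z^{(s)}\mid X=z)=\int g_s^z(y-h_H\tau)\,H'(\tau)\,d\tau .$$

The first bound follows from (H2′), since $\int H'=1$ and $\int|\tau|^{b_2}H'(\tau)\,d\tau<\infty$. The second follows from $0\le Z^{(s)}\le Ch_H^{-s}$. For the third, take conditional expectations in $T^2\le Ch_H^{-s}Z^{(s)}+\theta_s^2$, and note that $\mathbb E(Z^{(s)}\mid X)\le C$ by the first bound. □

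### 5.2. Exponential inequality

We use Bernstein's inequality in the following form [5, Section 2.8]. If $\xi_1,\dots,\xi_n$ are independent and centered, with $|\xi_i|\le L$ and $\sum_i\mathbb E\xi_i^2\le\sigma^2$, then for every $t>0$,

$$\mathbb P\Big(\sum_i\xi_i>\sqrt{2\sigma^2t}+Lt/3\Big)\le e^{-t}. \tag{6}$$

Let $\mathcal A$ be a maximal set of unit vectors of $\mathbb R^{p+1}$ with mutual distances greater than $1/2$. The balls of radius $1/4$ centered at these vectors are disjoint and lie in a ball of radius $5/4$. By maximality, every unit vector is within $1/2$ of $\mathcal A$. Hence, for $p\le\log n$,

$$\#\mathcal A\le5^{p+1}\le5n^2,\qquad |v|\le2\max_{a\in\mathcal A}a^\top v\quad\text{for all }v\in\mathbb R^{p+1}. \tag{7}$$

**Lemma 5.2.** *Assume* (H3) *and* (H7′). *Let $T$ be a function of $(X,Y)$ with $|T|\le M$ and $\mathbb E(T^2\mid X)\le V$ almost surely on $\{w>0\}$. With probability at least $1-5n^{-4}$,*

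$$\big|\widehat{\mathbb E}_w[\psi T]-\mathbb E_w[\psi T]\big|\le8\Big(\sqrt{\frac{V\log n}{N}}+\frac{M\sqrt{\Lambda_n}\,\log n}{N}\Big).$$

*Proof.* Fix $a\in\mathcal A$, and let $\zeta=(a^\top\psi)T$ and $\xi_i=w_i\zeta_i-\mathbb E[w\zeta]$. Then $|\xi_i|\le2M\sqrt{\Lambda_n}$. Using $w^2\le w$ and (5),

$$\sum_i\mathbb E\xi_i^2\le N\,\mathbb E_w\zeta^2\le NV\,\mathbb E_w(a^\top\psi)^2=NV .$$

By (6) with $t=6\log n$, outside an event of probability at most $n^{-6}$,

$$\widehat{\mathbb E}_w\zeta-\mathbb E_w\zeta\le\sqrt{12V\log n/N}+4M\sqrt{\Lambda_n}\,\log n/N .$$

Take the union over $a\in\mathcal A$ and apply (7). □

### 5.3. Proof of Theorem 4.1

Let $G=\widehat{\mathbb E}_w[\psi\psi^\top]$ and $v_s=\widehat{\mathbb E}_w[\psi\,(Z^{(s)}-\theta_s)]$. Since $1=b(u)^\top b(0)$, we have $\widehat{\mathbb E}_w[b(u)]=\widehat S\,b(0)$. Subtracting $\theta_s$ from $Z^{(s)}$ in (3) therefore subtracts $\theta_s$ from the estimator. As $\widehat S=S^{1/2}GS^{1/2}$, whenever $G$ is invertible we obtain

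$$\widehat\theta_s-\theta_s=\psi(0)^\top G^{-1}v_s . \tag{8}$$

Apply Lemma 5.2 to $T=a^\top\psi$ for each $a\in\mathcal A$, and to $T=Z^{(s)}-\theta_s$ for $s=0,1$. These are at most $7n^2$ applications, so all the bounds hold together with probability at least $1-35n^{-2}$. We work on that event.

*The matrix.* For $T=a^\top\psi$, take $M=\sqrt{\Lambda_n}$ and $V=\Lambda_n$. The vector bounded in Lemma 5.2 is then $(G-I)a$. By (7), the symmetry of $G$, and (H7′),

$$\|G-I\|\le2\max_{a\in\mathcal A}|(G-I)a|\le16\Big(\sqrt{\frac{\Lambda_n\log n}{N}}+\frac{\Lambda_n\log n}{N}\Big)\le\frac12 . \tag{9}$$

Thus $G$ is invertible and $\|G^{-1}\|\le2$.

*The vector.* For $T=Z^{(s)}-\theta_s$, Lemma 5.1 allows $M=V=Ch_H^{-s}$. Every unit vector $a$ satisfies $\mathbb E_w|a^\top\psi|\le1$, so (5) and Lemma 5.1 give $|\mathbb E_w[\psi T]|\le C(h_K^{b_1}+h_H^{b_2})$. Therefore, by (H7′),

$$|v_s|\le C(h_K^{b_1}+h_H^{b_2})+C\sqrt{\frac{\log n}{Nh_H^s}}\Big(1+\sqrt{\frac{\Lambda_n\log n}{Nh_H^s}}\Big)\le C\,r_{n,s}. \tag{10}$$

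Now (8) gives $|\widehat\theta_s-\theta_s|\le2\sqrt{\kappa_n}\,|v_s|\le C\sqrt{\kappa_n}\,r_{n,s}$. □

### 5.4. Proof of Theorem 4.2

We have $r_{n,0}\le r_{n,1}$ and $\sqrt{\kappa_n}\,r_{n,1}\to0$. Hence, on the event of Theorem 4.1, $1-\widehat\theta_0\ge(1-\theta_0)/2$ for large $n$. The usual identity for the ratio,

$$\widehat h^x(y)-h^x(y)=\frac{(\widehat\theta_1-\theta_1)+h^x(y)(\widehat\theta_0-\theta_0)}{1-\widehat\theta_0}, \tag{11}$$

bounds the error on that event by $C\sqrt{\kappa_n}\,r_{n,1}$. The exceptional probabilities $35n^{-2}$ are summable. □

### 5.5. The eigenvalue condition

**Lemma 5.3.** *Under* (H3) *and* (H7), *the sequences $p_n$, $\kappa_n$ and $\Lambda_n$ are bounded.*

*Proof.* Let $m=\lfloor p_n/2\rfloor$, and let $a\in\mathbb R^{p_n+1}$ be the coefficient vector of $q(t)=(1-t^2/C_\beta^2)^m$. We have $|q|\le1$ on $[-C_\beta,C_\beta]$, and the coefficient of $t^2$ is $-m/C_\beta^2$. Hence

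$$1\ge\mathbb E_w\,q(u)^2=a^\top Sa\ge\lambda_0|a|^2\ge\lambda_0\,m^2/C_\beta^4 ,$$

so $p_n$ is bounded. Since $|\psi(t)|^2\le|b(t)|^2/\lambda_0$, we also have $\kappa_n\le1/\lambda_0$ and $\Lambda_n\le\lambda_0^{-1}\sum_{k\le p_n}C_\beta^{2k}$. □

### 5.6. Proof of Theorem 4.3

(a) By (H5′), $N\ge cn\varphi$, and then $r_{n,1}\to0$ by (H4). Since $\kappa_n=O(1)$, Theorems 4.1 and 4.2 give the stated bounds. They imply (2) because $h_K^{b_1}\le h_K^{\min(p_n+1,b_1)}$.

(b) By Lemma 5.3, $p_n\le\log n$ for large $n$, and $\kappa_n$ and $\Lambda_n$ are bounded. Then (H4) and (H5′) give (H7′), and case (a) applies.

(c) By Lemma 5.3 the order is bounded, whereas (H6) makes it tend to infinity. The hypotheses are contradictory, so the implication holds. □

## 6. The Cost of a Growing Order

This section is not needed for the proofs above. It shows what happens when the order really is $p_n=\lfloor\log n\rfloor$.

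Let $Y$ be standard normal and independent of $X$, and let $H$ be the standard normal distribution function. Take $\delta\equiv1$, $K=\mathbf 1_{[0,1]}$, $x=0$, $y=0$, $b_1=b_2=1$ and $h_K=h_H=n^{-1/3}$, with $d$ the Euclidean distance.

In both designs below, $\varphi=h_K$ and $N=n^{2/3}$. Thus (H1)–(H6), (H2′) and (H5′) hold, and the right side of (2) has order $n^{-1/6}\sqrt{\log n}$. We use the formula

$$|\psi(t)|^2=\max\{q(t)^2:\ \deg q\le p,\ \mathbb E_w\,q(u)^2\le1\}, \tag{12}$$

which follows by writing $q=a^\top\psi$ and applying the Cauchy–Schwarz inequality. For the uniform law on $[-1,1]$, this maximum equals $\sum_{k\le p}(2k+1)L_k(t)^2$, where the $L_k$ are the Legendre polynomials. It is at most $(p+1)^2$ on $[-1,1]$, since $|L_k|\le1$ there.

**Example 6.1** (The rate holds). Let $X$ be uniform on the cross $([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$, and let $\beta(z,0)$ be the first coordinate of $z$. Under $\mathbb E_w$, the law of $u$ is the equal mixture of a point mass at $0$ and the uniform law on $[-1,1]$. By (12), $\kappa_n\le2$ and $\Lambda_n\le2(p_n+1)^2$. So (H7′) holds, and Theorem 4.3(a) gives (2).

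**Proposition 6.2** (The rate fails). *In the setting of this section, let $X$ be uniform on $[-1,1]$ and $\beta(z,0)=z$. Then Theorem 4.2 applies with $\kappa_n\asymp\log n$, but* (2) *is false.*

*Proof.* Under $\mathbb E_w$, the variable $u$ is uniform on $[-1,1]$, so $\Lambda_n\le(p_n+1)^2$. Since $L_{2j+1}(0)=0$ and $L_{2j}(0)^2=16^{-j}\binom{2j}{j}^2\asymp1/j$, we have $\kappa_n\asymp p_n$. The hypotheses of Theorem 4.2 follow.

Put $a=\psi(0)/\sqrt{\kappa_n}$. By (9) and (10), $n^{1/6}\|G^{-1}-I\|\,|v_1|\to0$ in probability. Hence (8) gives

$$\frac{n^{1/6}}{\sqrt{\kappa_n}}(\widehat\theta_1-\theta_1)=\frac1{\sqrt n}\sum_{i=1}^n w_i\,a^\top\psi(u_i)\,(Z_i^{(1)}-\theta_1)+o_{\mathbb P}(1).$$

The normalized summands are independent and uniformly $O(n^{-1/6}\log n)$. By Lemma 5.1, the mean of their sum is $O(n^{-1/6})$. By the independence of $X$ and $Y$, its variance is

$$h_H\,\mathbb E(Z^{(1)}-\theta_1)^2+o(1)\longrightarrow\theta_1\int (H')^2>0 .$$

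Lindeberg's theorem gives a nondegenerate normal limit.

By Theorem 4.1, $n^{1/6}\kappa_n^{-1/2}(\widehat\theta_0-\theta_0)\to0$ in probability. Therefore, by (11), $n^{1/6}\kappa_n^{-1/2}(\widehat h^x(y)-h^x(y))$ also has a nondegenerate normal limit. As $\kappa_n\asymp\log n$, for every $\eta>0$ the probabilities

$$\mathbb P\big(|\widehat h^x(y)-h^x(y)|>\eta\,n^{-1/6}\sqrt{\log n}\big)$$

have a positive lower limit, and so they are not summable. □

## 7. Conclusion

The main theorem of [12] holds as printed because its eigenvalue condition excludes its growing order. Under (H2′) and (H5′), its rate follows from the identity (8) and Bernstein's inequality for all orders that the eigenvalue condition allows. For orders up to $\log n$, the same proof works under the leverage condition (H7′) and yields the factor $\sqrt{\kappa_n}$, provided the bound tends to zero. The stated rate is recovered when this factor is bounded, and it can fail otherwise, even for a uniform design.
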